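\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\call}{c_{\mathrm{all}}}
\newcommand{\cdet}{c_{\mathrm{det}}}
\newcommand{\cold}{c_{\mathrm{old}}}

\title{The Optimal Negative Term in Mistake Bounds\\ for Budgeted Online Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how large the negative term in a budgeted mistake bound can be. The bound of Ahpatron gives each correct prediction of margin below $1-\varepsilon$ the weight $\varepsilon-3u$, where $u=U/\sqrt B$, $U$ is the norm bound and $B$ is the budget. We first determine the best possible weight up to one unit of budget. It is about $\varepsilon-u^2/(1-\varepsilon)$ for small $u$, and random removal attains it. Then we solve the problem exactly, for every $B$, for learners that remove their oldest examples first. Their second term is larger by a factor of $\pi^2/8$. Finally, we prove that for large budgets no deterministic removal rule matches random removal, although the adversary sees the active set. For small margins we obtain the deterministic optimum to first order.
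\end{abstract}

\section{Introduction}

An online kernel classifier represents its hypothesis $f_t$ by a set of past examples, called the \textit{active set}. A budgeted classifier keeps at most $B$ of them. Its mistakes are compared with the cumulative hinge loss $L_T(f)$ of any $f$ in the ball $\mathbb H$ of radius $U$ in a reproducing kernel Hilbert space (RKHS). \citet{Dekel} observed that $B+1$ orthonormal examples can force a mistake at every round, so no non-trivial bound is possible for $U\ge\sqrt{B+1}$.

\citet{Liao} proposed Ahpatron, a deterministic algorithm that keeps $f_t\in\mathbb H$ and updates whenever the margin is below $\beta=1-\varepsilon$. Let $u=U/\sqrt B$ and
$$
M'_T=\{t\le T: y_tf_t(\mathbf x_t)\le0\},\qquad N_T=\{t\le T:0<y_tf_t(\mathbf x_t)<\beta\}.
$$
For $B\ge50$, $u\le\frac14$ and $3u<\varepsilon<1$, the proof of their Theorem 4 gives
\begin{equation}\label{eq:ahp}
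(1-3u)\,|M'_T|\le L_T(f)-(\varepsilon-3u)\,|N_T|+O\big(U\sqrt B\big).
\end{equation}
The negative term is their argument for aggressive updating. It also bounds the number of low-confidence predictions, and hence the number of updates. The orthonormal example shows that the weight of $|M'_T|$ must be $1-\Omega(u)$. It says little about the other weight, which leaves a question: \textit{How large can the negative term be on a given budget, and which removal rules achieve it?}

Known results do not answer this question, for two reasons. (i) The sharp trade-offs between margin and sparsity are offline and assume separable data \citep{GJ}. (ii) The lower bounds behind them, like the orthonormal example, only limit what $B$ examples can represent. Such bounds cannot tell one removal rule from another.

In this paper, we show that the price of the budget is quadratic in $u$ rather than linear, and that its constant depends on how examples are removed.

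\subsection{Main Results}

Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & $u\to0$ & $\beta\to0$\\
\midrule
Bound \eqref{eq:ahp} of Ahpatron & $\varepsilon-3u$ & $1-3u-\beta$\\
Optimum, all learners & $\varepsilon-u^2/\beta$ & $1-u-\beta/2$\\
Optimum, deterministic learners & $\varepsilon-Cu^2/\beta$, \ $1<C\le\pi^2/8$ & $1-u-\beta/\sqrt3$\\
Optimum, oldest-first learners & $\varepsilon-\frac{\pi^2}{8}u^2/\beta$ & $1-u-\beta/\sqrt3$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the weight of $|N_T|$ for large budgets (Corollary~\ref{cor:limit}).}
\label{tab}
\end{table}

\subsubsection*{Optimal Weight}
We prove upper and lower bounds that differ only in replacing $B$ by $B+1$ (Theorems~\ref{thm:rmp} and~\ref{thm:all}). The condition $\varepsilon>3U/\sqrt B$ can be relaxed to $\varepsilon>(U^2-1)/(B-1)$, even for deterministic learners. No negative term exists if $\varepsilon\le(U^2-1)/B$ (Corollary~\ref{cor:threshold}).

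\subsubsection*{Exact Weight of Oldest-First Removal}
We give an algorithm and a lower bound that agree for every $B$, $U$ and $\varepsilon$ (Theorems~\ref{thm:rot} and~\ref{thm:old}). A variant of the algorithm, also deterministic, improves both weights in \eqref{eq:ahp} for all $U\ge1.1$ (Theorem~\ref{thm:wrot}).

\subsubsection*{Lower Bound for All Deterministic Learners}
For large budgets, every deterministic learner is strictly worse than random removal, whatever it removes and however it projects (Theorem~\ref{thm:det}). The proof chooses the competitor after the run, according to how long each example was stored. This lower bound is tight to first order as $\beta\to0$. As $u\to0$ the gap that we prove is very small, and we do not determine the constant $C$ in Table~\ref{tab}.

\subsection{Related Work}

Without a budget, a mistake bound in which aggressive updates improve on the Perceptron bound was proved by \citet{OCC}. Online algorithms that approximate the maximum margin include ALMA \citep{Gentile} and the algorithms of \citet{HoNguyen}. On a budget, Forgetron removes the oldest example \citep{Dekel}, and RBP removes a random one \citep{CG}. \citet{Sutskever} interprets both rules as regularization. We borrow random removal from RBP. \citet{LiLiao} prove an $\Omega(UL_T(f)/\sqrt B)$ regret lower bound for smooth losses, which does not concern the margins of the learner.

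The closest lower bounds come from coresets. \citet{BC} found optimal coresets for balls, using a simplex and an exchange argument. \citet{GJ} proved asymptotically matching bounds, of order $1/\varepsilon$, on the sparsity of approximate maximum margin classifiers. Theorem~\ref{thm:all} adapts their simplex example, and Corollary~\ref{cor:threshold} uses an exchange argument. What is new there is that an online learner meets the simplex bound on arbitrary non-separable sequences. Theorems~\ref{thm:old} and~\ref{thm:det} go beyond the simplex bound.

The constant $\pi^2/8$ is related to a theorem of \citet{LSV}: the least maximum modulus on the unit circle of a polynomial of degree $B$ with $P(0)=1$ and $P(1)=0$ is $\cos^{-(B+1)}\frac{\pi}{2(B+1)}$. That theorem guided our construction, but our proofs do not use it.

\section{Problem Setting and Preliminaries}

\subsection{Notations}

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to its RKHS. Throughout, $U\ge1$, $B\ge2$, $0<\varepsilon<1$, and
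$$
n=B+1,\qquad \beta=1-\varepsilon,\qquad b=\beta/U,\qquad u=U/\sqrt B.
$$
We write $x^+=\max\{x,0\}$ and $z_t=y_t\kappa(\mathbf x_t,\cdot)$. The margin at round $t$ is $s_t=\ip{f_t}{z_t}$, and $L_T(f)=\sum_{t\le T}(1-\ip f{z_t})^+$. We set $h/\|h\|=0$ if $h=0$. For $s\ge0$ and $k\ge2$, let $m_k(s)$ be the positive root of
\begin{equation}\label{eq:m}
m^2=\frac{U^2}k+\Big(1-\frac1k\Big)sm .
\end{equation}
It is increasing in $s$, and $m_B(0)=u$.

\subsection{Budgeted Learners}

At round $t$, the learner holds an active set $S_t$ of at most $B$ examples, with $S_1=\emptyset$. It receives $\mathbf x_t$ and selects $f_t\in\mathbb H$ in the span of $\{\kappa(\mathbf x,\cdot):(\mathbf x,y)\in S_t\}$. Then it receives $y_t$ and chooses $S_{t+1}\subseteq S_t\cup\{(\mathbf x_t,y_t)\}$. The constraint $f_t\in\mathbb H$ prevents the learner from inflating its margins.

The learner sees the instances only through the kernel values among $S_t$ and $\mathbf x_t$. It may remember every value and label that it has seen, and its computation is unlimited. The adversary sees $S_t$, but not the learner's future random bits. Ahpatron is a deterministic learner in this sense. We call a deterministic learner \textit{oldest-first} if $S_t$ always consists of the $|S_t|$ most recently inserted examples. Such a learner may skip examples and may remove many at once.

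We say that a learner \textit{achieves the weight} $c\ge0$ if
\begin{equation}\label{eq:def}
c\,\mathbb E\big[|M'_T|+|N_T|\big]\le\mathbb E[L_T(f)]+o(T)
\end{equation}
uniformly over kernels, adversaries and $f\in\mathbb H$. Let $\cold\le\cdet\le\call$ be the suprema of the weights achieved by oldest-first, deterministic and all learners. Any bound of the form
$$
a|M'_T|\le L_T(f)-c|N_T|+o(T),\qquad a\ge c,
$$
implies \eqref{eq:def}. Thus the three numbers limit the negative term in every bound that, like \eqref{eq:ahp}, counts a mistake at least as much as a correct prediction.

\subsection{Two Tools}

Our lower bounds use the linear kernel on Euclidean unit vectors and a constant label, so it suffices to specify the vectors $z_t$. Taking the label different from $\mathrm{sign}(0)$ makes every round of $M'_T$ an actual mistake. The first lemma is a case of positive semidefinite completion on chordal graphs \citep{Grone}.

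\begin{lemma}\label{lem:glue}
Let $C_1,\dots,C_T$ be finite index sets such that each $C_{t+1}\setminus C_t$ is a single index that lies in no earlier set. Let $K_{ij}$ and $\zeta_i$ be numbers such that, for every $C=C_t$, the matrix $K_C=(K_{ij})_{i,j\in C}$ is positive definite and $\zeta_C^\top K_C^{-1}\zeta_C\le1$. Then there are Euclidean vectors $v_i$ and a unit vector $e$ such that $\ip e{v_i}=\zeta_i$ for all $i$, and $\ip{v_i}{v_j}=K_{ij}$ whenever $i$ and $j$ lie in a common $C_t$.
\end{lemma}

The second lemma is Verblunsky's theorem together with the Szeg\H o recursion.

\begin{lemma}[{\citealp[Sections 1.5 and 1.7]{Simon}}]\label{lem:szego}
For any $a_1,\dots,a_B\in(-1,1)$, there is a real positive definite Toeplitz matrix $K=(K_{ij})_{i,j=0}^B$ with unit diagonal that has the following property. The monic orthogonal polynomials for the inner product $\ip{x^i}{x^j}=K_{ij}$ satisfy $P_0=1$ and
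$$
P_k(x)=xP_{k-1}(x)-a_kx^{k-1}P_{k-1}(1/x),\qquad \|P_k\|^2=\prod_{j\le k}(1-a_j^2).
$$
\end{lemma}

\section{RMP}

Our first algorithm predicts with the normalized mean of the stored vectors. At an update it removes a random vector, which may be the new one. It has no learning rate and does not need to know $\varepsilon$. We name it RMP (Random-removal Mean Perceptron). Its per-round time is $O(dB)$ for instances in $\mathbb R^d$.

\begin{algorithm}[h]
\caption{RMP}
\begin{algorithmic}[1]
\State Fill $B$ slots with the zero vector
\For{$t=1,\dots,T$}
\State Predict with $f_t=Uw_t/\|w_t\|$, where $w_t$ is the mean of the $B$ slots
\If{$m_B(s_t^+)<1$}
\State Add $z_t$, and remove one of the $B+1$ vectors uniformly at random
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rmp}
For any adversary and any $f\in\mathbb H$, RMP satisfies
$$
\mathbb E\Big[\sum_{t=1}^T\big(1-m_B(s_t^+)\big)^+\Big]\le\mathbb E[L_T(f)]+3U\sqrt B .
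$$
\end{theorem}

Thus $|M'_T|$ has weight $(1-u)^+$ and $|N_T|$ has weight $(1-m_B(\beta))^+$, for all $\varepsilon$ at once.

\section{Rotatron}

Under random removal, the influence of an example fades gradually in expectation. An oldest-first learner must make it vanish within $B$ updates. We do so by passing each new example through $n$ rotations of equal angle. In signal processing this structure is known as a lossless lattice filter \citep{Vaid}. For $0<\theta<\frac\pi{2n}$, define
\begin{equation}\label{eq:F}
F(\theta)=\prod_{i=1}^B\big(1-\tan^2\theta\,\tan^2i\theta\big)=\frac{\cos n\theta}{\cos B\theta\,\cos^{2n-1}\theta},
\qquad
\gamma(\theta)=\sqrt{\frac{\sin\theta}{\sin n\theta\,\cos B\theta}} .
\end{equation}
The product telescopes because its $i$-th factor is $\frac{\cos(i+1)\theta\,\cos(i-1)\theta}{\cos^2\theta\,\cos^2i\theta}$. The function $F$ decreases strictly from $1$ to $0$, so there is a unique $\theta_*$ with $F(\theta_*)=1-b^2$.

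\begin{algorithm}[h]
\caption{Rotatron}
\begin{algorithmic}[1]
\State Set $\theta=\theta_*$ and $X_0=X_1=\dots=X_B=0$
\For{$t=1,\dots,T$}
\State Predict with $f_t=Uh/\|h\|$, where $h=\sin\theta\sum_{j=1}^B(\cos\theta)^{B-j}X_j$
\If{$s_t<\beta$}
\State Set $A_0=z_t$, and for $j=1,\dots,n$ set
\Statex \hspace{5em}$X'_j=X_{j-1}\cos\theta+A_{j-1}\sin\theta,\qquad A_j=A_{j-1}\cos\theta-X_{j-1}\sin\theta$
\State Replace $X_j$ by $X'_j$ for $1\le j\le B$, and discard $X'_n$ and $A_n$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $X_j$ is a combination of the last $j$ inserted examples. Thus Rotatron is oldest-first.

\begin{theorem}\label{thm:rot}
For any sequence and any $f\in\mathbb H$, Rotatron satisfies
$$
\big(1-U\gamma(\theta_*)\big)\big(|M'_T|+|N_T|\big)\le L_T(f)+\tfrac12BU\gamma(\theta_*).
$$
\end{theorem}

This bound treats mistakes and low-margin rounds alike. To give mistakes a larger weight, we let each update carry a mass that depends on its margin. Let
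$$
\theta=\frac\pi{2n},\quad p_j=\cos j\theta,\quad d_j=p_{j-1}-p_j,\quad \omega_j=p_{j-1}^2-p_j^2,\quad
\bar u=\frac{\pi(U+1)}{2\sqrt n},\quad \nu=\frac{\bar u}U .
$$

\begin{algorithm}[h]
\caption{Weighted Rotatron}
\begin{algorithmic}[1]
\State Set the registers $(W_j,V_j)=(0,\ \nu(1-p_{j-1}^2))$ for $j=1,\dots,n$
\For{$t=1,\dots,T$}
\State Set $g_1=0$ and $g_j=W_j/\max\{V_j,\|W_j\|\}$ for $j\ge2$
\State Predict with $f_t=Uh/\|h\|$, where $h=\sum_{j=1}^nd_jg_j$
\State Set $\sigma=\sqrt{(s_t^+/U)^2+\nu^2}$
\If{$U\sigma<1$}
\State Set $A_0=z_t$, and for $j=1,\dots,n$ set
\Statex \hspace{5em}$A_j=A_{j-1}-\sigma d_jg_j,\quad W'_j=W_j+p_{j-1}A_{j-1}-p_jA_j,\quad V'_j=V_j+\sigma\omega_j$
\State Discard $(W'_n,V'_n)$; set $(W_{j+1},V_{j+1})=(W'_j,V'_j)$ for $j\le B$ and $(W_1,V_1)=(0,0)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Here $W_j$ is a combination of the last $j-1$ inserted examples, so this learner is also oldest-first. For each register we keep its coefficients and its inner products with the stored examples. Then a round takes $O(dB+B^2)$ time and space, which matches the amortized cost of Ahpatron.

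\begin{theorem}\label{thm:wrot}
For any sequence and any $f\in\mathbb H$, Weighted Rotatron satisfies
$$
\sum_{t=1}^T\Big(1-\sqrt{(s_t^+)^2+\bar u^2}\Big)^+\le L_T(f)+B\bar u .
$$
\end{theorem}

\section{Theoretical Analysis}

We first show that no learner with one fewer slot achieves a larger weight than RMP.

\begin{theorem}[All Learners]\label{thm:all}
$\big(1-m_B(\beta)\big)^+\le\call\le\big(1-m_{B+1}(\beta)\big)^+$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
If $\varepsilon B\le U^2-1$, then $\call=0$. If $\varepsilon(B-1)>U^2-1$, then $\cdet>0$.
\end{corollary}

Against an oldest-first learner, the adversary knows which example will leave next. It can then do better than a simplex by playing a stationary sequence with suitable partial correlations.

\begin{theorem}[Oldest-First Learners]\label{thm:old}
$\cold=\big(1-U\gamma(\theta_*)\big)^+$.
\end{theorem}

A general deterministic learner may choose what to remove after inspecting the kernel values. We reveal values that decay linearly with the time lag, and record how long each example is stored. A long-lived example constrains the competitor at many rounds, but it counts only once in $L_T(f)$. So we let the competitor have a smaller margin on long-lived examples and a larger margin on short-lived ones. To first order, this cancels what the learner could gain by keeping old examples.

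\begin{theorem}[Deterministic Learners]\label{thm:det}
For $\lambda\ge0$ and $\eta>0$, let $\rho=\frac\lambda{1+\lambda}$, $\Lambda=1+\lambda+\frac23\eta$, $Z=n+\lambda+\eta$, and
$$
G=\begin{cases}\rho\lambda+\eta\big(\rho-\frac25\rho^2\big)+\eta^2,&\lambda>0,\\ \eta^2/3,&\lambda=0.\end{cases}
$$
If $U^2G<Z\beta^2$ and $U^2(\Lambda+\eta)^2\le Z\Lambda$, then
$$
\cdet\le1-\frac{U\Lambda}{\sqrt{Z(\Lambda+6\eta^2)}} .
$$
\end{theorem}

\subsection{Comparison with Previous Results}

For $U\ge1.1$ we have $\bar u<3u$. Theorem~\ref{thm:wrot} gives the deterministic bound
$$
(1-\bar u)|M'_T|\le L_T(f)-\Big(\varepsilon-\min\Big\{\bar u,\frac{\bar u^2}{2\beta}\Big\}\Big)|N_T|+\pi U\sqrt B .
$$
Both weights are larger than in \eqref{eq:ahp}, and the additive term has the same order. To reach the weight $\varepsilon/2$, the bound \eqref{eq:ahp} needs a budget of $36U^2/\varepsilon^2$, while ours needs $O(U^2/\varepsilon)$.

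For instance, let $u=0.1$ and $\varepsilon=0.5$, with $B$ large. The weight of $|N_T|$ is $0.2$ in \eqref{eq:ahp} and exceeds $0.475$ in Theorem~\ref{thm:wrot}. By Theorem~\ref{thm:all}, no learner reaches $0.481$. Since $N_T$ depends on the algorithm, these statements compare guarantees rather than the mistakes made on a particular sequence.

\subsection{The Price of Determinism}

We now fix $u$ and $\beta$ with $0<u^2<\varepsilon$, set $U=u\sqrt B$, and let $B\to\infty$. A superscript $\infty$ denotes the upper limit of a weight.

\begin{corollary}\label{cor:limit}
Let $\Theta\in(0,\frac\pi2)$ solve $\Theta\tan\Theta-\Theta^2=\beta^2/u^2$. Then
$$
\call^\infty=1-\frac{\beta+\sqrt{\beta^2+4u^2}}2,\qquad
\cold^\infty=\Big(1-\sqrt{\beta^2+u^2(\Theta^2+\Theta\cot\Theta)}\Big)^+ .
$$
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] For all such $u$ and $\beta$, we have $\cdet^\infty<\call^\infty$.
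\item[(ii)] For fixed $\beta$ and $u\to0$, we have $\call^\infty=\varepsilon-u^2/\beta+o(u^2)$, while
$$
\varepsilon-\frac{\pi^2}8\frac{u^2}\beta+o(u^2)=\cold^\infty\le\cdet^\infty\le\varepsilon-(1+3\cdot10^{-5})\frac{u^2}\beta+o(u^2).
$$
\item[(iii)] For fixed $u<1$ and $\beta\to0$, we have $\call^\infty=1-u-\beta/2+O(\beta^2)$, while both $\cdet^\infty$ and $\cold^\infty$ equal $1-u-\beta/\sqrt3+O(\beta^2)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Oldest-first removal is not always the best deterministic rule. Let $u^2=0.9\varepsilon$, with $\varepsilon$ small and $B$ large. Then $U^2\gamma(\theta_*)^2$ is about $1+(0.9\pi^2/4-2)\varepsilon>1$, so $\cold=0$. However, $\cdet>0$ by Corollary~\ref{cor:threshold}.
\end{remark}

\section{Conclusion}

In this paper, we have determined how far the negative term in the mistake bound of Ahpatron can be improved. The budget reduces its weight by a term of order $U^2/B$. The optimal constant is attained by random removal, is larger by a factor of $\pi^2/8$ for oldest-first removal, and is not attained by any deterministic learner.

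Two questions are left for future research. The first is whether $\pi^2/8$ is also the constant for all deterministic learners as $u\to0$. The second is the optimal weight of randomized learners against an oblivious adversary, which our lower bounds do not cover.

\begin{thebibliography}{99}
\bibitem[B\u adoiu and Clarkson(2008)]{BC} B\u adoiu, M.; and Clarkson, K.~L. 2008. Optimal core-sets for balls. \emph{Computational Geometry}, 40(1): 14--22.
\bibitem[Cesa-Bianchi and Gentile(2006)]{CG} Cesa-Bianchi, N.; and Gentile, C. 2006. Tracking the best hyperplane with a simple budget Perceptron. In \emph{COLT}, 483--498.
\bibitem[Dekel et~al.(2008)]{Dekel} Dekel, O.; Shalev-Shwartz, S.; and Singer, Y. 2008. The Forgetron: A kernel-based Perceptron on a budget. \emph{SIAM Journal on Computing}, 37(5): 1342--1372.
\bibitem[G\"artner and Jaggi(2009)]{GJ} G\"artner, B.; and Jaggi, M. 2009. Coresets for polytope distance. In \emph{Symposium on Computational Geometry}, 33--42.
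\bibitem[Gentile(2001)]{Gentile} Gentile, C. 2001. A new approximate maximal margin classification algorithm. \emph{Journal of Machine Learning Research}, 2: 213--242.
\bibitem[Grone et~al.(1984)]{Grone} Grone, R.; Johnson, C.~R.; S\'a, E.~M.; and Wolkowicz, H. 1984. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra and its Applications}, 58: 109--124.
\bibitem[Ho-Nguyen et~al.(2025)]{HoNguyen} Ho-Nguyen, N.; K{\i}l{\i}n\c c-Karzan, F.; Nguyen, E.; and Shen, L. 2025. Efficient online large-margin classification via dual certificates. arXiv:2509.19670.
\bibitem[Lachance et~al.(1979)]{LSV} Lachance, M.; Saff, E.~B.; and Varga, R.~S. 1979. Inequalities for polynomials with a prescribed zero. \emph{Mathematische Zeitschrift}, 168: 105--116.
\bibitem[Li and Liao(2024)]{LiLiao} Li, J.; and Liao, S. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.
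\bibitem[Liao et~al.(2024)]{Liao} Liao, Y.; Li, J.; Liao, S.; Hu, Q.; and Dang, J. 2024. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. In \emph{AAAI}. arXiv:2312.07032.
\bibitem[Orabona et~al.(2015)]{OCC} Orabona, F.; Crammer, K.; and Cesa-Bianchi, N. 2015. A generalized online mirror descent with applications to classification and regression. \emph{Machine Learning}, 99(3): 411--435.
\bibitem[Simon(2005)]{Simon} Simon, B. 2005. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.
\bibitem[Sutskever(2009)]{Sutskever} Sutskever, I. 2009. A simpler unified analysis of budget Perceptrons. In \emph{ICML}.
\bibitem[Vaidyanathan(1993)]{Vaid} Vaidyanathan, P.~P. 1993. \emph{Multirate Systems and Filter Banks}. Prentice Hall.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:glue}}

\begin{proof}
By the Cauchy--Schwarz inequality, $K_C-\zeta_C\zeta_C^\top$ is positive semidefinite for each $C=C_t$, so it is a Gram matrix. We construct vectors $v'_i$ that realize all these matrices, by induction on $t$. Take any realization of the matrix of $C_{t+1}$. Its vectors indexed by $C_t\cap C_{t+1}$ have the same Gram matrix as those already constructed, so a linear isometry maps the former to the latter. After adding one dimension, the isometry extends to the new vector. Finally, let $e$ be a unit vector orthogonal to all $v'_i$, and set $v_i=\zeta_ie+v'_i$.
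\end{proof}

\section{Proof of Theorem~\ref{thm:rmp}}

\begin{proof}
Let $Q_t$ be the average inner product over pairs of distinct slots, and let
$$
r_t^2=u^2\big(1+(B-1)Q_t\big).
$$
Each slot has norm at most $1$, so $U\|w_t\|\le r_t\le U$. Also $r_1=u$.

Consider an update round, and let $\mathbb E_t$ be the expectation over the removal. Every one of the $n$ vectors, and every pair of them, is equally likely to survive. Thus
\begin{equation}\label{eq:mean}
n\,\mathbb E_t[w_{t+1}-w_t]=z_t-w_t,\qquad n\,\mathbb E_t[Q_{t+1}-Q_t]=2\big(\ip{w_t}{z_t}-Q_t\big).
\end{equation}
Let $\tilde s=(1-1/B)s_t^+$. Since $U^2\ip{w_t}{z_t}=U\|w_t\|s_t\le r_ts_t^+$, we obtain
\begin{equation}\label{eq:drift}
n\,\mathbb E_t[r_{t+1}^2-r_t^2]\le2\big(u^2+\tilde sr_t-r_t^2\big).
\end{equation}

Define $\phi$ on $[0,\infty)$ by $\phi(u^2)=0$ and $2\phi'(r^2)=R/(R^2+u^2)$, where $R=\max\{r,u\}$. This function is increasing and concave. With $R=\max\{r_t,u\}$, inequality \eqref{eq:drift} gives
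\begin{align*}
r_t+n\,\mathbb E_t\big[\phi(r_{t+1}^2)-\phi(r_t^2)\big]
&\le r_t+\frac{R}{R^2+u^2}\big(u^2+\tilde sr_t-r_t^2\big)\\
&\le\frac{\tilde sR^2+2u^2R}{R^2+u^2}\ \le\ m_B(s_t^+).
\end{align*}
The second step is an equality for $r_t\ge u$, and its left side is increasing in $r_t$ on $[0,u]$. In the third step, the fraction is the Rayleigh quotient of $\left(\begin{smallmatrix}\tilde s&u\\u&0\end{smallmatrix}\right)$ at $(R,u)$. By \eqref{eq:m}, the largest eigenvalue of this matrix is $m_B(s_t^+)$.

Let $D_t=\ip f{w_t}-\phi(r_t^2)$. By \eqref{eq:mean} and $\ip f{w_t}\le r_t$, every update round satisfies
$$
\ip f{z_t}\le m_B(s_t^+)+n\,\mathbb E_t[D_{t+1}-D_t].
$$
Hence
$$
\big(1-m_B(s_t^+)\big)^+\le(1-\ip f{z_t})^++n\,\mathbb E_t[D_{t+1}-D_t].
$$
This also holds at the other rounds, where the left side is $0$ and $D_{t+1}=D_t$. We have $D_1=0$. Since $r-\phi(r^2)$ is increasing in $r$,
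$$
D_{T+1}\le\sup_{r\ge0}\big(r-\phi(r^2)\big)=u+\int_u^\infty\frac{u^2\,dr}{r^2+u^2}=\Big(1+\frac\pi4\Big)u .
$$
Summing over $t$ and using $(1+\frac\pi4)nu\le3U\sqrt B$ concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rot}}

\begin{proof}
Let $\theta=\theta_*$ and $q=\cos^n\theta$. At an update with input $z$, unrolling the recursion gives $A_n=qz-h$. The updating rule gives $\ip hz\le b\|h\|$. Thus
$$
\|A_n\|^2\ge q^2\|z\|^2-2qb\|h\|+\|h\|^2\ge q^2\big(\|z\|^2-b^2\big).
$$
Each rotation preserves the sum of the squared norms of its two vectors, and $X_0=0$. Therefore
$$
\sum_{j=1}^n\|X'_j\|^2-\sum_{j=1}^B\|X_j\|^2=\|z\|^2-\|A_n\|^2\le1-q^2(1-b^2)=:D .
$$
By \eqref{eq:F} and $\cos B\theta=\cos n\theta\cos\theta+\sin n\theta\sin\theta$,
$$
D=1-\frac{\cos n\theta\cos\theta}{\cos B\theta}=\frac{\sin n\theta\sin\theta}{\cos B\theta}=\gamma(\theta)^2\sin^2n\theta .
$$

Let $k=|M'_T|+|N_T|$ be the number of updates, and let $\Sigma$ be the sum of their inputs. For the analysis, append $B$ updates with input $0$. They do not increase the total squared norm, and afterwards every $X_j$ is $0$. Let $O_1,\dots,O_{k+B}$ be the discarded vectors $X'_n$. Then $\sum_i\|O_i\|^2\le kD$.

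Let $\bar X_j$ and $\bar A_j$ be the sums of $X'_j$ and $A_j$ over all $k+B$ updates, and let $\bar X_0=0$. Each $X_j$ starts and ends at $0$, so its own sum over the updates is also $\bar X_j$. By linearity, $(\bar X_j,\bar A_j)$ is the rotation of $(\bar X_{j-1},\bar A_{j-1})$ by the angle $\theta$. Since $\bar A_0=\Sigma$, we get $\sum_iO_i=\bar X_n=\Sigma\sin n\theta$. The Cauchy--Schwarz inequality gives
$$
\|\Sigma\|\le\frac{\sqrt{(k+B)kD}}{\sin n\theta}\le\gamma(\theta)\Big(k+\frac B2\Big).
$$
Using $k-L_T(f)\le\ip f\Sigma\le U\|\Sigma\|$ concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:wrot}}

\begin{proof}
For $V\ge0$, let $\Psi(W,V)=\max_{\|g\|\le1}\big(2\ip gW-V\|g\|^2\big)$. For register $j$, the maximum is attained at $g_j$. By first-order optimality, every $g$ in the unit ball satisfies
$$
2\ip g{W_j}-V_j\|g\|^2\le\Psi(W_j,V_j)-V_j\|g-g_j\|^2 .
$$
Let $\Delta W=W'_j-W_j$ and $\Delta V=V'_j-V_j$. We add $2\ip g{\Delta W}-\Delta V\|g\|^2$ to both sides, expand it around $g_j$, and maximize over $g$. This gives
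\begin{equation}\label{eq:psi}
\Psi(W'_j,V'_j)-\Psi(W_j,V_j)\le2\ip{g_j}{\Delta W}-\Delta V\|g_j\|^2+\frac{\|\Delta W-\Delta Vg_j\|^2}{V'_j}.
\end{equation}

We have $\Delta W=d_jA_{j-1}+\sigma d_jp_jg_j$ and $\Delta V=\sigma d_j(p_{j-1}+p_j)$. So the first two terms on the right of \eqref{eq:psi} equal
$$
2d_j\ip{g_j}{A_{j-1}}-\sigma d_j^2\|g_j\|^2=\frac{\|A_{j-1}\|^2-\|A_j\|^2}\sigma .
$$
Since $A_n=z_t-\sigma h$, their sum over $j$ is
\begin{equation}\label{eq:first}
2\ip h{z_t}-\sigma\|h\|^2\le\frac{(s_t^+/U)^2}\sigma .
\end{equation}
For the last term of \eqref{eq:psi}, note that
$$
\Delta W-\Delta Vg_j=d_j\Big(z_t-\sigma\Big[\sum_{i<j}d_ig_i+p_{j-1}g_j\Big]\Big).
$$
The bracket is a convex combination of vectors in the unit ball, and $\sigma<1/U$. Thus the norm of this vector is at most $d_j(1+1/U)$.

Let $\sigma_1,\dots,\sigma_k$ be the values of $\sigma$ at the updates, and let $\sigma_l=\nu$ for $l\le0$. At update $l$ we have $V'_j=\sum_{i\le j}\omega_i\sigma_{l-j+i}$, where $\sum_{i\le j}\omega_i=\sin^2j\theta$. By the convexity of $1/x$,
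$$
\sum_{l=1}^k\frac1{V'_j}\le\frac1{\sin^4j\theta}\sum_{l=1}^k\sum_{i\le j}\frac{\omega_i}{\sigma_{l-j+i}}\le\frac1{\sin^2j\theta}\Big(\sum_{l=1}^k\frac1{\sigma_l}+\frac B\nu\Big).
$$
Moreover, $d_j\le\theta\sin j\theta$ and $(1+1/U)^2n\theta^2=\nu^2$. So the last terms of \eqref{eq:psi}, summed over all registers and updates, contribute at most $\nu^2\sum_{l=1}^k1/\sigma_l+B\nu$.

Now consider all registers at the end of the run, including the discarded ones. Each of them started with $\Psi=0$. By \eqref{eq:first} and the definition of $\sigma$, their values of $\Psi$ sum to at most $\sum_{l=1}^k\sigma_l+B\nu$. Their masses $V$ also sum to at most $\sum_{l=1}^k\sigma_l+B\nu$. Since $p_0=1$ and $p_n=0$, their vectors $W$ sum to $\Sigma$, the sum of $z_t$ over the updates. Each register satisfies $2\ip{f/U}W\le\Psi(W,V)+V$. Therefore
$$
k-L_T(f)\le\ip f\Sigma\le\sum_{l=1}^kU\sigma_l+B\bar u .
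$$
Rearranging concludes the proof, since rounds without an update contribute $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:rmp}. For the second, let $\mu=m_n(\beta)/U$ and $q=b\mu$. By \eqref{eq:m}, $\mu^2=q+(1-q)/n$. Since $b<1$, we have $\mu<1$ and $0<q<1$.

Take $n$ unit vectors with all pairwise inner products equal to $q$. Their mean $\bar v$ has norm $\mu$ and has inner product $\mu^2$ with each of them. So $f=U\bar v/\mu\in\mathbb H$ has margin $m_n(\beta)$ on each of them.

At every round, the adversary plays one of the $n$ vectors that is not in the active set. By symmetry, its projection onto the span of the other $B$ vectors is a multiple of their mean. The norm of this projection is
$$
\frac q{\sqrt{q+(1-q)/B}}<\frac q\mu=b .
$$
Thus $s_t<\beta$ for all $t$, while $L_T(f)=T(1-m_n(\beta))^+$. Substituting into \eqref{eq:def} concludes the proof.
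\end{proof}

\section{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
By \eqref{eq:m}, $m_k(\beta)<1$ if and only if $\varepsilon(k-1)>U^2-1$. The first claim follows from Theorem~\ref{thm:all}.

For the second claim, fix $\mu\in(m_B(\beta),1)$ and let $\delta=\mu^2-(1-1/B)\beta\mu-u^2>0$. Our learner works in epochs. It predicts as RMP does and updates when $s_t<\beta$. The first $B$ updates of an epoch fill the slots. Each later update adds $z_t$ and removes the vector that leaves $r_{t+1}$ smallest. When the slots are full and $r_t\le\mu$, the epoch ends and the slots are emptied.

The best removal is at least as good as a random one. By \eqref{eq:drift}, each update after the first $B$ lowers $r_t^2$ by at least $2\delta/n$. Since $r_t\le U$, an epoch has at most $k_0=n+nU^2/(2\delta)$ updates. At the end of an epoch, $\ip f{w_t}\le\mu$ for all $f\in\mathbb H$. So the $B$ stored examples, which all belong to this epoch, contribute at least $B(1-\mu)$ to $L_T(f)$. Thus the learner achieves the weight $B(1-\mu)/k_0>0$.
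\end{proof}

\section{Proof of Theorem~\ref{thm:old}}

\begin{proof}
Theorem~\ref{thm:rot} gives $\cold\ge(1-U\gamma(\theta_*))^+$. For the converse, fix $0<\theta<\theta_*$ and apply Lemma~\ref{lem:szego} with
$$
a_j=\tan\theta\,\tan\big((n-j)\theta\big),\qquad j=1,\dots,B .
$$
These numbers lie in $(0,1)$ because $n\theta<\pi/2$. The recursion gives $P_k(1)=\prod_{j\le k}(1-a_j)$, so
$$
\frac{P_k(1)^2}{\|P_k\|^2}=\prod_{j\le k}\frac{1-a_j}{1+a_j}
=\prod_{j\le k}\frac{\cos(n-j+1)\theta}{\cos(n-j-1)\theta}
=\frac{\cos n\theta\,\cos B\theta}{\cos(n-k)\theta\,\cos(n-k-1)\theta}.
$$
The number $\one^\top K^{-1}\one$ is the squared norm of the functional $P\mapsto P(1)$. We compute it in the orthogonal basis $P_0,\dots,P_B$. Using $\frac{\sin\theta}{\cos(i+1)\theta\cos i\theta}=\tan(i+1)\theta-\tan i\theta$, we obtain
$$
\one^\top K^{-1}\one=\sum_{k=0}^B\frac{P_k(1)^2}{\|P_k\|^2}=\cos n\theta\,\cos B\theta\,\frac{\tan n\theta}{\sin\theta}=\frac1{\gamma(\theta)^2}.
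$$

Apply Lemma~\ref{lem:glue} with $C_t=\{t-B,\dots,t\}$, the Toeplitz matrix $K$ on each $C_t$, and $\zeta_i=\gamma(\theta)$ for all $i$. We get unit vectors $v_i$ on which $f=Ue$ has margin $U\gamma(\theta)$. The squared distance from $v_i$ to the span of its $B$ predecessors is $\|P_B\|^2=F(\theta)>1-b^2$. So its projection onto that span has norm less than $b$.

When the learner has inserted $k$ examples in total, the adversary plays $v_{k+1}$. Then the inserted examples are $v_1,v_2,\dots$ in this order, and the active set is contained in $\{v_{k-B+1},\dots,v_k\}$. Thus $s_t<\beta$ at every round, while $L_T(f)=T(1-U\gamma(\theta))^+$. Letting $\theta\to\theta_*$ concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}

\begin{proof}
For all integers $i$ and $j$, define
$$
\tau_{ij}=\Big(1-\frac{|i-j|}n\Big)^+,\qquad K_{ij}=\frac{n\,\mathbb I_{i=j}+\lambda+\eta\tau_{ij}}Z .
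$$
The matrix $\tau$ is positive semidefinite, because $n\tau_{ij}$ is the length of $[i,i+n]\cap[j,j+n]$. So $K$ is positive definite with unit diagonal.

On a set $C$ of $n$ indices, we write $\mathrm{av}(x)$ for the average entry of a vector $x$, and $x^2$ for its entrywise square. Let
$$
H=I+\tfrac1n\big(\lambda\one\one^\top+\eta\tau_C\big)=\tfrac ZnK_C,\qquad g=\tfrac1n\tau_C\one\in[0,1]^C .
$$
Then $H\succeq I$ and $H\one=(1+\lambda)\one+\eta g$. Expanding $(x-\alpha H\one)^\top H^{-1}(x-\alpha H\one)$ gives, for every vector $x$ and number $\alpha$,
\begin{equation}\label{eq:quad}
\tfrac1Z\,x^\top K_C^{-1}x=\tfrac1n\,x^\top H^{-1}x\le2\alpha\,\mathrm{av}(x)-\alpha^2\mathrm{av}(H\one)+\mathrm{av}\big((x-\alpha H\one)^2\big).
\end{equation}

\textbf{Step 1: no active set reaches the margin $\beta$.}
Consider unit vectors with Gram matrix $K$. Fix $t$, and let $C$ be any set of $n$ integers smaller than $t$. Let $p=(\tau_{it})_{i\in C}$. Its positive entries, sorted as $p_1>\dots>p_k$, satisfy $p_j\le1-j/n$. Hence $2\,\mathrm{av}(p)\le1$ and $\mathrm{av}(p^2)\le\frac13$.

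Between the indices that carry $p_i$ and $p_j$, the entry of $\tau$ is $1-|p_i-p_j|$. All other entries are non-negative. With $\sigma=k/n\le1$, we get
$$
2\,\mathrm{av}(p)-\mathrm{av}(g)\le\frac2n\sum_{j\le k}p_j-\sigma^2+\frac1{n^2}\sum_{i,j\le k}|p_i-p_j| .
$$
On sorted sequences the right side is affine, and the coefficient of $p_j$ is $2(n+k-2j+1)/n^2>0$. So we may substitute $p_j=1-j/n$, which gives
$$
2\,\mathrm{av}(p)-\mathrm{av}(g)\le(2\sigma-\sigma^2)-\sigma^2+\frac{\sigma^3}3\le2\sigma-\frac53\sigma^2\le\frac35 .
$$
Taking a convex combination with $2\,\mathrm{av}(p)\le1$ yields $2\,\mathrm{av}(p)-\rho\,\mathrm{av}(g)\le1-\frac25\rho$.

Apply \eqref{eq:quad} with $x=\lambda\one+\eta p$ and $\alpha=\rho$. Since $\rho(1+\lambda)=\lambda$,
$$
\tfrac1Z\,x^\top K_C^{-1}x\le\rho\lambda+\eta\rho\big(2\,\mathrm{av}(p)-\rho\,\mathrm{av}(g)\big)+\eta^2\mathrm{av}\big((p-\rho g)^2\big)\le G .
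$$
We have $(K_{it})_{i\in C}=x/Z$. So the projection of vector $t$ onto the span of the vectors in $C$ has squared norm $x^\top K_C^{-1}x/Z^2\le G/Z<b^2$. The same bound holds for every subset $S$ of $C$. The norm of that projection depends only on the entries of $K$ on $S\cup\{t\}$.

\textbf{Step 2: lifetimes.}
Run the learner for $T$ rounds on examples with Gram matrix $K$, and identify each example with its round. We enlarge the active sets so that exactly one index leaves per round. Let $C_1=\{1-B,\dots,1\}$. Obtain $C_{t+1}$ from $C_t$ by deleting the smallest element of $C_t\setminus S_{t+1}$ and adding $t+1$. Here we take $S_{t+1}=\emptyset$ for $t\ge T$. By induction, $|C_t|=n$ and $S_t\cup\{t\}\subseteq C_t$.

For $1-B\le i\le T$, let $t_i$ be the last round with $i\in C_{t_i}$. The $t_i$ are distinct and at most $T+B$. Define
$$
\ell_i=t_i-i+1,\qquad \psi_i=\min\{\ell_i/n,\,3\}-1\in[-1,2].
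$$
An index $i\ge1$ lies in exactly $\ell_i$ of the sets $C_1,\dots,C_{T+B}$. So $\sum_{i=1}^T\ell_i\le n(T+B)$, and
\begin{equation}\label{eq:sumpsi}
\sum_{i=1}^T\psi_i\le B .
\end{equation}

We claim that on every $C=C_t$ with $t\le T$,
\begin{equation}\label{eq:key}
\mathrm{av}(g)+2\,\mathrm{av}(\psi)\ge\tfrac23 .
\end{equation}
The ages $t-i$, for $i\in C$, are distinct non-negative integers. In increasing order we can write them as $j+n\xi_j$ with $\xi_j\ge0$, for $j=0,\dots,B$. Let $\hat\xi_j=\min\{\xi_j,1\}$. The entry of $\tau$ between the indices of ranks $j$ and $j'$ is at least $1-|j-j'|/n-\hat\xi_j-\hat\xi_{j'}$. The average of $|j-j'|/n$ is at most $\frac13$. Thus
$$
\mathrm{av}(g)\ge\tfrac23-2\,\mathrm{av}(\hat\xi).
$$
The remaining times $t_i-t+1$, for $i\in C$, are distinct positive integers. The lifetime $\ell_i$ is the age plus the remaining time. So the index $i$ of rank $j$ satisfies
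$$
\psi_i+1\ge\frac jn+\hat\xi_j+\min\Big\{\frac{t_i-t+1}n,\,1\Big\}.
$$
Averaging over $C$ gives $\mathrm{av}(\psi)+1\ge\frac{n-1}{2n}+\mathrm{av}(\hat\xi)+\frac{n+1}{2n}$. Hence $\mathrm{av}(\psi)\ge\mathrm{av}(\hat\xi)$, which proves \eqref{eq:key}.

\textbf{Step 3: the competitor.}
On $C=C_t$, apply \eqref{eq:quad} with $x=\Lambda\one-\eta\psi$ and $\alpha=1$. Here $x-H\one=\eta(\frac23\one-\psi-g)$, whose entries have absolute value at most $\frac73\eta$. By \eqref{eq:key},
$$
\tfrac1Z\,x^\top K_C^{-1}x\le\Lambda+\eta\big(\tfrac23-\mathrm{av}(g)-2\,\mathrm{av}(\psi)\big)+6\eta^2\le\Lambda+6\eta^2 .
$$
So Lemma~\ref{lem:glue} applies to $C_1,\dots,C_T$ with
$$
\zeta_i=\frac{\Lambda-\eta\psi_i}{\sqrt{Z(\Lambda+6\eta^2)}} .
$$
Let $v_i$ and $e$ be the vectors that it provides, and play the sequence $z_t=v_t$.

The learner is deterministic, and it sees only kernel values within $S_t\cup\{t\}\subseteq C_t$. By induction on $t$, it sees the same values and keeps the same active sets as in Step 2. By Step 1, $s_t<Ub=\beta$ at every round, so $|M'_T|+|N_T|=T$.

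The second assumption of the theorem gives $U\zeta_i\le1$ for all $i$. By \eqref{eq:sumpsi}, the competitor $f=Ue$ satisfies
$$
L_T(f)=\sum_{i=1}^T(1-U\zeta_i)\le T-\frac{U(\Lambda T-\eta B)}{\sqrt{Z(\Lambda+6\eta^2)}} .
$$
Substituting into \eqref{eq:def} and letting $T\to\infty$ concludes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:limit}}

\begin{proof}
Both $m_B(\beta)$ and $m_{B+1}(\beta)$ tend to $m=\frac12\big(\beta+\sqrt{\beta^2+4u^2}\big)$, and $m<1$ because $u^2<\varepsilon$. Theorem~\ref{thm:all} gives the formula for $\call^\infty$, and its two expansions follow.

For fixed $x\in(0,\frac\pi2)$, equation \eqref{eq:F} gives $n(1-F(x/n))\to x\tan x-x^2$. This limit increases strictly from $0$ to $\infty$. Since $F$ is monotone and $nb^2\to\beta^2/u^2$, we have $n\theta_*\to\Theta$. Hence
$$
U^2\gamma(\theta_*)^2\to\frac{u^2\Theta}{\sin\Theta\cos\Theta}=\beta^2+u^2(\Theta^2+\Theta\cot\Theta),
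$$
and Theorem~\ref{thm:old} gives the formula for $\cold^\infty$. As $u\to0$, we have $\Theta\to\frac\pi2$. As $\beta\to0$, we have $\Theta^2=\sqrt3\beta/u+O(\beta^2)$ and $\Theta^2+\Theta\cot\Theta=1+\frac23\Theta^2+O(\Theta^4)$. This proves the two expansions of $\cold^\infty$.

It remains to bound $\cdet^\infty$ from above. For fixed $\lambda$ and $\eta$ with $6\eta^2<1$, we have $U^2/Z\to u^2$. So Theorem~\ref{thm:det} gives
\begin{equation}\label{eq:lim}
\cdet^\infty\le1-u\sqrt{\Lambda-6\eta^2}\qquad\text{if }\ u^2G<\beta^2\ \text{ and }\ u^2(\Lambda+\eta)^2<\Lambda .
\end{equation}

Let $J(\lambda)=\lambda^2/(1+\lambda)=\rho\lambda$, which is convex with $J'(\lambda)=2\rho-\rho^2$. Let $\lambda_0=m^2/u^2-1>0$. Since $m-u^2/m=\beta$, we have $u^2J(\lambda_0)=\beta^2$. Take $0<\eta\le\frac1{288}$ such that $\lambda=\lambda_0-\frac58\eta$ is positive. By convexity,
$$
J(\lambda_0)-G\ge\tfrac58\eta(2\rho-\rho^2)-\eta\big(\rho-\tfrac25\rho^2\big)-\eta^2\ge\eta\Big(\frac\rho{40}-\eta\Big).
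$$
Also,
$$
\Lambda-6\eta^2=1+\lambda_0+\frac\eta{24}-6\eta^2\ge1+\lambda_0+\frac\eta{48}.
$$
So if $\eta<\rho/40$ and $u^2(\Lambda+\eta)^2<\Lambda$, then
\begin{equation}\label{eq:gap}
\cdet^\infty\le1-\sqrt{m^2+u^2\eta/48}.
\end{equation}

(i) As $\eta\to0$, $\rho$ has a positive limit and $u^2(\Lambda+\eta)^2/\Lambda\to m^2<1$. Thus \eqref{eq:gap} holds for some $\eta>0$.

(ii) Fix $\eta=\frac1{288}$. As $u\to0$, we have $\lambda_0\to\infty$, $\rho\to1$ and $u^2(\Lambda+\eta)^2/\Lambda\to\beta^2<1$. Thus \eqref{eq:gap} gives
$$
\cdet^\infty\le\varepsilon-\Big(1+\frac1{27648}\Big)\frac{u^2}\beta+o(u^2).
$$

(iii) In \eqref{eq:lim}, take $\lambda=0$ and let $\eta$ increase to $\sqrt3\beta/u$. The first condition holds because $G=\eta^2/3$. The second holds for small $\beta$ because $u<1$. We obtain
$$
\cdet^\infty\le1-u\sqrt{1+\frac{2\beta}{\sqrt3\,u}-\frac{18\beta^2}{u^2}}=1-u-\frac\beta{\sqrt3}+O(\beta^2).
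$$
Combining this with $\cdet^\infty\ge\cold^\infty$ concludes the proof.
\end{proof}

\end{document}
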